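# Consensus with Smooth Objective Maps: Cut Ranks and the Cost of Communication at Generic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An objective map assigns to the inputs of a group of agents the values that the agents are to reach. We ask how fast a smooth, possibly nonlinear, objective map can be evaluated by agents with memory over bidirectional links of finite bit rate. To each cut of the network we attach the rank of a matrix of first and mixed second derivatives of the objective. On every graph and for almost every input, the exponential rate of convergence of a protocol is at most the smallest ratio of cut capacity to cut rank. We then construct protocols that approach this bound at *regular* inputs. These form an open dense set, which has full measure if the objective is analytic. On a tree, the bound is the exact supremum of the achievable rates for consensus on a real-valued objective. For vector-valued or agent-dependent objectives on a tree it is correct up to a factor of two, and this factor cannot be improved. On any connected graph with $n$ agents, the cut ranks determine the least total communication per bit of accuracy up to a factor $O(\log n)$.

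## I. Introduction

Consensus algorithms let a network evaluate a function of data that no single agent holds. Chen, Belabbas and Başar [1] call this function the *objective map*. They determined the linear objective maps that the standard consensus dynamics can evaluate over a given digraph, and they listed nonlinear objective maps among the open problems. Such maps arise whenever the agents need a maximum likelihood estimate, the optimal value of a joint program, or an eigenvalue of a pooled covariance matrix.

Several parts of this problem have been studied. There are protocols for generalized means and related functions ([2]–[4]), and results on what anonymous finite-state agents can compute ([5]). Exponentially convergent schemes of finite bit rate exist for averaging ([6], [7]) and for strongly convex optimization ([8]). Cut-set lower bounds have been obtained from the information contained in the value of the objective ([9], [10]).

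Behind these works lies the general question, raised in [1], of when an objective is compatible with given decentralization constraints. Agents with memory can evaluate any continuous objective by collecting all the inputs, so for them the binding constraint is communication. The classical tool here is the rank of a mixed Hessian. Abelson [11] showed that it bounds from below the number of real messages needed to evaluate a function exactly. Bordered versions bound the dimension of message spaces in mechanism design ([12], [13]). For exact evaluation, however, the rank can be far from the truth. Luo and Tsitsiklis showed this for a root of a polynomial [14] and, for a restricted class of protocols, for an entry of a matrix inverse [15]. We show that for asymptotic evaluation at generic inputs, the bordered rank is the right quantity.

The model is as follows. There are $n\ge2$ agents, placed at the vertices of a connected undirected graph $G=(V,E)$. Agent $i$ holds an input $x_i$ in an open set $X_i\subset\mathbb R^{d_i}$, and $X:=\prod_iX_i$. The objective map is a family of $C^\infty$ maps
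$$f_i:X\to\mathbb R^{p_i},\qquad i\in V.$$
It is a *consensus objective* if all the $f_i$ equal one map $\varphi$, and a *scalar* consensus objective if $\varphi$ is real-valued. Link $e$ carries $b_e$ bits per unit time, both directions counted together. The agents know $f$ and $G$, and their memory and computation are unrestricted. If $y_i(t)$ is the estimate of agent $i$ at time $t$, the *rate of convergence* at the input $x$ is
$$\rho(x):=\liminf_{t\to\infty}\ -\frac1t\log_2\max_i|y_i(t)-f_i(x)|.$$

We ask which rates are feasible. For a scalar consensus objective on a tree, we prove that the optimal rate at regular inputs is
$$\min_{e\in E}\frac{b_e}{r_e},\qquad r_e=\operatorname{rank}\begin{pmatrix}\partial^2\varphi/\partial x_S\,\partial x_{\bar S}&\partial\varphi/\partial x_S\\ (\partial\varphi/\partial x_{\bar S})^\top&0\end{pmatrix},\tag{1}$$
where $S$ and $\bar S$ are the two sides of $e$. To our knowledge this is new even for two agents. We also obtain approximate versions for arbitrary objective maps and, in terms of total communication, for arbitrary graphs.

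The main step is to show that the inputs on one side of a cut can be replaced by a *surrogate input* whose number of free coordinates is the cut rank, and that these replacements are consistent along a tree. For one cut, this is a concrete form of the reduction of constant-rank canonical relations in symplectic geometry [16]. Its use along a tree is a nonlinear analogue of tensor cross interpolation [17]. The other tools are borrowed: the discrepancy method [18], Hörmander's oscillatory integral estimate [19], quantizers with a shrinking range ([6], [8]), and metric embeddings, which were applied to communication over networks in [20].

Section II contains the definitions and the main theorems. In Section III we prove the cut bound and construct the surrogate inputs. In Section IV we turn them into decentralized algorithms and complete the proofs. Section V concludes, and an Appendix shows that the factor of two is sharp.

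## II. Definitions, Problem Formulation and the Main Theorems

In this section we define protocols, cut ranks and regular inputs, and then state the results.

### A. Background and Notation

A *cut* is a nonempty proper subset $S\subset V$. We write $\bar S$ for its complement, $x_S$ for $(x_i)_{i\in S}$, and $b(S)$ for the sum of the $b_e$ over the links between $S$ and $\bar S$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the cardinality of a set of agents, or the Lebesgue measure of a set of inputs. Constants $C$ may change from line to line.

**Definition 1 (Protocol).** In a **protocol**, link $e$ carries one bit at each of the times $1/b_e,2/b_e,\dots$, and none if $b_e=0$. The direction of a bit is determined by the bits that $e$ has carried earlier. Its value is a Borel function of the sender's input and of the bits that the sender has received earlier. The estimate $y_i(t)$ is a Borel function of $t$, $x_i$ and the bits that agent $i$ has received up to time $t$.

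We attach to agent $i$ a multiplier $\lambda_i\in\mathbb R^{p_i}$, put $u_i:=(x_i,\lambda_i)$, and define
$$F(u):=\sum_{i\in V}\lambda_i^\top f_i(x).$$
The gradient of $F$ in $u_S$ is written $\partial_SF$, and the gradient of $\varphi$ in $x_S$ is written $\partial_S\varphi$.

**Definition 2 (Cut Rank).** Let $H_S(u):=\partial^2F/\partial u_S\,\partial u_{\bar S}$, with rows indexed by the coordinates of $u_S$. The **cut rank** of $S$ at $x$ is
$$r_S(x):=\max_\lambda\ \operatorname{rank}H_S(x,\lambda).$$

Clearly $r_S=r_{\bar S}$. For a link $e$ of a tree, $r_e$ is the cut rank of either side of $e$. For a scalar consensus objective we have $F=\Lambda\varphi$ with $\Lambda:=\sum_i\lambda_i$. Deleting repeated rows and columns and rescaling shows that the maximum is attained whenever $\Lambda\ne0$, and that it equals the rank in (1).

**Definition 3 (Regular Input).** An input $x$ is **regular** if all the cut ranks, and the ranks of all the matrices $\partial f_j/\partial x_i$, are constant near $x$.

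These ranks are finitely many bounded, integer-valued, lower semicontinuous functions. Hence the regular inputs form an open dense set. If $f$ is analytic, then on each component of $X$ every rank is maximal outside a proper analytic subset, so almost every input is regular.

### B. Main Results

A ratio with denominator zero is read as $+\infty$. The first theorem limits what any protocol can do.

**Theorem 1.** *For every graph, every smooth objective map and every protocol,*
$$\rho(x)\le\min_S\frac{b(S)}{r_S(x)}\qquad\text{for almost every }x\in X.$$

On a tree this gives $\rho\le\min_eb_e/r_e$ almost everywhere. Our main result is the converse.

**Theorem 2.** *Let $G$ be a tree with positive link rates, let $f$ be a smooth objective map, and let $0<\eta<1$. There is a protocol whose estimates converge to the objective at every input and which, at every regular input $x$, satisfies*
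$$\rho(x)\ge\frac{1-\eta}{2}\,\min_e\frac{b_e}{r_e(x)}.$$
*If $f$ is a scalar consensus objective, the protocol can be chosen so that, at every regular input,*
$$\rho(x)\ge(1-\eta)\,\min_e\frac{b_e}{r_e(x)}.$$
*The factor $1/2$ in the first bound cannot be increased, even for two agents and bilinear vector-valued consensus objectives.*

For a general graph we consider the total communication. Give each link a price $c_e>0$ per bit. Let $\mathcal C(x)$ be the infimum of $\sum_ec_eb_e$ over all link rates $b\ge0$ for which some protocol has $\rho\ge1$ throughout a neighborhood of $x$. Thus $\mathcal C(x)$ is the asymptotic price of one bit of accuracy. We compare it with the linear program
$$\mathcal L(x):=\min\Big\{\sum_ec_eb_e\ \Big|\ b\ge0,\ \ b(S)\ge r_S(x)\text{ for every cut }S\Big\}.$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every connected graph, all positive prices, every smooth objective map and every regular input $x$,*
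$$\mathcal L(x)\le\mathcal C(x)\le C\log n\cdot\mathcal L(x).$$

For two agents, the proofs also give the worst-case deterministic communication complexity.

**Corollary 4.** *Let $n=2$, let $\varphi$ be a smooth scalar consensus objective, and let $Q\subset X$ be a compact box with nonempty interior. Suppose that all points of $Q$ are regular, with cut rank $r$. Then the least number of bits after which both agents know $\varphi$ to within $\varepsilon$, for every input in $Q$, is $(r+o(1))\log_2(1/\varepsilon)$ as $\varepsilon\to0$.*

Cut ranks are easy to compute. If $\partial_S\varphi$ and $\partial_{\bar S}\varphi$ are nonzero, then row and column operations in (1) give
$$r_S=2+\operatorname{rank}\Big(\frac{\partial^2\varphi}{\partial x_S\,\partial x_{\bar S}}\ \text{restricted to }(\partial_S\varphi)^\perp\times(\partial_{\bar S}\varphi)^\perp\Big).\tag{2}$$
In each of the following examples, $X$ is a product domain on which $\varphi$ is smooth and the stated conditions hold. Every input is then regular.

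1. *Implicit means.* Let $\varphi(x)$ be a solution $z$ of $\sum_i\psi_i(x_i,z)=0$, where $\sum_i\partial\psi_i/\partial z\neq0$ and each $\partial\psi_i/\partial x_i\ne0$. Locally, $\varphi$ equals $z$ on the product of the hypersurfaces $\sum_{i\in S}\psi_i(x_i,z)=c$ and $\sum_{i\in\bar S}\psi_i(x_i,z)=-c$. The restriction in (2) therefore vanishes, and $r_S=2$. This covers scalar weighted averages with nonzero weights. It also covers a simple real root of the polynomial with coefficient vector $\sum_ix_i$, whose exact evaluation requires a number of messages linear in the degree [14].

2. *Eigenvalues.* Let $\varphi$ be a simple eigenvalue $z_1$ of the symmetric $k\times k$ matrix $\sum_ix_i$, which has orthonormal eigenvectors $v_j$ and eigenvalues $z_j$. The first variation in a direction $D$ is $v_1^\top Dv_1$. The second is $2\sum_{j\ne1}(v_j^\top Dv_1)^2/(z_1-z_j)$. Hence $r_S=k+1$.

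3. *Inverses.* Let $\varphi=e_1^\top M^{-1}e_1\ne0$, where $M=\sum_ix_i$ is $k\times k$. Put $a=M^{-\top}e_1$ and $v=M^{-1}e_1$. The second variation $2a^\top DM^{-1}Dv$ has rank $2(k-1)$ on the subspace $a^\top Dv=0$. Hence $r_S=2k$.

Theorem 1 is proved in Section III-A. Sections III-B to III-D describe the objective near a regular input. Theorems 2 and 3 and Corollary 4 are deduced in Section IV-C.

## III. Rectangles, Surrogate Inputs and Messages over Trees

### A. On Rectangles

Fix a cut $S$. A *rectangle* is a product of a Borel set of values of $x_S$ and a Borel set of values of $x_{\bar S}$. We establish the following result.

**Proposition 5.** *Let $r=r_S(x^0)\ge1$. For every sufficiently small open box $N\ni x^0$ there is a constant $C$ with the following property. Suppose that $N$ is partitioned into at most $M$ rectangles. Let $y_i:N\to\mathbb R^{p_i}$ be Borel maps such that, on each rectangle, $y_i$ depends only on $x_S$ for $i\in S$, and only on $x_{\bar S}$ for $i\in\bar S$. Then, for all $\varepsilon>0$,*
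$$\big|\{x\in N:\ \max_i|y_i(x)-f_i(x)|\le\varepsilon\}\big|\le C\,(M\varepsilon^r)^{1/(2r)}.$$

We use Hörmander's estimate [19] in the following form. Let $\Psi(u,v)$ be smooth and real, with mixed Hessian of rank at least $r$ at a point. Then there are a product neighborhood $U\times U'$ of that point and a constant $C$ such that
$$\Big|\iint e^{\mathrm i\omega\Psi(u,v)}g(u)h(v)\,du\,dv\Big|\le C|\omega|^{-r/2}\|g\|_2\|h\|_2\tag{3}$$
for all real $\omega\neq0$, $g\in L^2(U)$ and $h\in L^2(U')$. The estimate is usually stated for $u,v\in\mathbb R^r$, with a constant that is locally uniform in smooth parameters. The form (3) follows by freezing the variables outside a nonzero $r\times r$ minor and then applying the Cauchy–Schwarz inequality in them.

**Lemma 6.** *Let $\Psi,U,U'$ be as in (3), with $r\ge1$. Let $A\subset U$ and $B\subset U'$ be Borel sets with $\nu:=|A||B|>0$, and let $\alpha,\beta$ be real Borel functions. Then the fraction of $A\times B$ on which $|\Psi(u,v)-\alpha(u)-\beta(v)|\le\varepsilon$ is at most $C(\varepsilon^r/\nu)^{1/(2r)}$.*

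*Proof.* Put $W:=\Psi-\alpha-\beta$, and let $I(\omega)$ be the average of $e^{\mathrm i\omega W}$ over $A\times B$. Applying (3) to $1_Ae^{-\mathrm i\omega\alpha}$ and $1_Be^{-\mathrm i\omega\beta}$ gives
$$|I(\omega)|\le\min\{1,\ C|\omega|^{-r/2}\nu^{-1/2}\}\le C|\omega|^{-1/2}\nu^{-1/(2r)}.$$
The fraction in question is at most $\sqrt e$ times the average of $e^{-W^2/(2\varepsilon^2)}$. That average equals $\mathbb E\,I(\zeta/\varepsilon)$, where $\zeta$ is a standard normal variable. Since $\mathbb E|\zeta|^{-1/2}<\infty$, the lemma follows. ∎

*Proof of Proposition 5.* Choose $\lambda^0$ with $\operatorname{rank}H_S(x^0,\lambda^0)=r$, and a small box $N'$ around $\lambda^0$. If all the errors at $x$ are at most $\varepsilon$, then
$$\Big|F(x,\lambda)-\sum_{i\in S}\lambda_i^\top y_i-\sum_{i\in\bar S}\lambda_i^\top y_i\Big|\le C\varepsilon\qquad\text{for all }\lambda\in N'.$$
Consider a rectangle of the partition with measure $\nu_j>0$. On its product with $N'$, the first sum is a function of $u_S$ and the second is a function of $u_{\bar S}$. By Lemma 6, the fraction $\gamma_j$ of the rectangle on which all errors are at most $\varepsilon$ satisfies
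$$\gamma_j\le C(\varepsilon^r/\nu_j)^\kappa,\qquad\kappa=1/(2r).\tag{4}$$
By concavity,
$$\sum_j\gamma_j\nu_j\le C\varepsilon^{r\kappa}\sum_j\nu_j^{1-\kappa}\le C(M\varepsilon^r)^\kappa|N|^{1-\kappa}.\qquad∎$$

*Proof of Theorem 1.* Fix $S$ and $x^0$ with $r=r_S(x^0)\ge1$, and let $N$ be as above. The bits that cross the cut up to time $t$ form a transcript, which takes at most $M=2^{b(S)t}$ values.

By induction on time, the transcript and $x_S$ determine everything that the agents in $S$ send, receive and estimate. The same holds for $\bar S$. An input produces a given transcript exactly when each side, on receiving the bits addressed to it in that transcript, sends the bits attributed to it. Thus the transcripts partition $N$ into rectangles as in Proposition 5.

Let $\rho_0>b(S)/r$ and $\varepsilon=2^{-\rho_0t}$. The bound of Proposition 5 is then summable over integer $t$. By the Borel–Cantelli lemma, for almost every $x\in N$ the error exceeds $2^{-\rho_0t}$ at all large integer times. Letting $\rho_0$ decrease along a sequence gives $\rho\le b(S)/r$ almost everywhere in $N$. Countably many such boxes cover $\{x:r_S(x)=r\}$, and there are finitely many pairs $(S,r)$. ∎

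### B. On Surrogate Inputs

From now on $x^0$ is a regular input. We choose $\lambda^0$ attaining the maximum in Definition 2 for all cuts at once. This excludes only finitely many proper algebraic sets. Put $u^0:=(x^0,\lambda^0)$ and $r_S:=r_S(x^0)$.

Near $u^0$, the rank of $H_S$ is at least $r_S$ by semicontinuity and at most $r_S$ by regularity. So each $H_S$ has constant rank there. All statements in the rest of this section concern a sufficiently small neighborhood of $u^0$.

For each cut $S$, select $r_S$ coordinates of $u_S$ whose rows in $H_S(u^0)$ are linearly independent. The *slice* $Z_S$ is the set of values of $u_S$ that agree with $u^0_S$ in all the other coordinates. It is an affine space of dimension $r_S$.

**Lemma 7.** *For $u$ near $u^0$ there is a unique $\sigma_S(u)\in Z_S$ near $u_S^0$ such that*
$$\partial_{\bar S}F(\sigma_S(u),u_{\bar S})=\partial_{\bar S}F(u).\tag{5}$$
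*The map $\sigma_S$ is smooth. Moreover, $u$ is joined to $R_S(u):=(\sigma_S(u),u_{\bar S})$ by a smooth path, close to $u^0$, along which $u_{\bar S}$ and $\partial_{\bar S}F$ are constant.*

*Proof.* The map $\Gamma(u):=(\partial_{\bar S}F(u),u_{\bar S})$ has constant rank $r_S+\dim u_{\bar S}$. The affine space $\{u:u_S\in Z_S\}$ has this same dimension, and by the choice of the slice, $\Gamma$ is an immersion on it at $u^0$. By the constant rank theorem, the fibers of $\Gamma$ are parallel affine subspaces in suitable local coordinates. Each fiber near $u^0$ meets $\{u:u_S\in Z_S\}$ transversally in a single nearby point, which depends smoothly on the fiber. For the fiber through $u$, this point is $R_S(u)$. The required path is the segment from $u$ to $R_S(u)$ in those coordinates. ∎

We call $\sigma_S(u)$ the *surrogate input* of $S$. Since $\partial F/\partial\lambda_i=f_i$, the replacement $R_S$ preserves the objective of every agent outside $S$. By uniqueness,
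$$\sigma_S(u)=u_S\quad\text{whenever }u_S\in Z_S.\tag{6}$$

The surrogate of $S$ depends on the inputs on both sides of the cut, so the agents in $S$ cannot compute it alone. The next result shows that a surrogate for the other side is all they need.

**Proposition 8.** *If $S'\subseteq S$ or $S'\subseteq\bar S$, then $\sigma_S\circ R_{S'}=\sigma_S$ near $u^0$.*

*Proof.* Suppose first that $S'\subseteq S$. Then $R_{S'}$ preserves $u_{\bar S}$ and $\partial_{\bar S}F$. By (5), these determine $\sigma_S$.

Now suppose that $S'\subseteq\bar S$, and put $r=r_S$. Let $a_1(u),\dots,a_r(u)$ be the free coordinates of $\sigma_S(u)$. Let $\pi_k(u)$ be the derivative of $F$ in the $k$-th free coordinate, evaluated at $R_S(u)$. In the differential of $F-F\circ R_S$, the terms in $du_{\bar S}$ cancel by (5). Hence
$$d(F-F\circ R_S)=\sum_\alpha\frac{\partial F}{\partial u^\alpha}\,du^\alpha-\sum_{k=1}^r\pi_k\,da_k,$$
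where $u^\alpha$ runs over the coordinates of $u_S$. Taking the exterior derivative, we obtain
$$\sum_\alpha d\Big(\frac{\partial F}{\partial u^\alpha}\Big)\wedge du^\alpha=\sum_{k=1}^rd\pi_k\wedge da_k.\tag{7}$$

We claim that the $2r$ forms $da_k,d\pi_k$ are linearly independent at $u^0$, and hence nearby. Restrict them to $\{u:u_S\in Z_S\}$. By (6), the $a_k$ and $u_{\bar S}$ are coordinates on this space. The derivative of $(\pi_1,\dots,\pi_r)$ in $u_{\bar S}$ consists of the selected rows of $H_S(u^0)$, and so has rank $r$. This proves the claim.

Let $\xi$ be a tangent vector of the path from $u$ to $R_{S'}(u)$ given by Lemma 7. Since $S$ is disjoint from $S'$, both $u_S$ and $\partial_SF$ are constant along that path. So the contraction of the left side of (7) with $\xi$ vanishes, and therefore
$$\sum_k\big(d\pi_k(\xi)\,da_k-da_k(\xi)\,d\pi_k\big)=0.$$
By the claim, $da_k(\xi)=0$ for all $k$. Thus $\sigma_S$ is constant along the path. ∎

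### C. On Messages over a Tree

Fix a tree with vertex set $V$. For neighbors $i$ and $j$, let $S_{ij}$ be the side of the link $ij$ that contains $i$. We abbreviate the subscript $S_{ij}$ to $ij$. A *message* from $i$ to $j$ is a point $m_{ij}\in Z_{ij}$, and $m$ is the collection of all messages. Let $m^0$ be given by $m^0_{ij}:=u^0_{S_{ij}}$.

The sets $S_{ki}$, for $k$ adjacent to $i$, partition $V\setminus\{i\}$. So agent $i$ can assemble a complete value of $u$ from its own input and its incoming messages:
$$P_i(x_i,m):=\big((x_i,\lambda_i^0),\ (m_{ki})_{k\sim i}\big).$$
From it, the agent computes new messages and an estimate:
$$\Theta_{ij}(x,m):=\sigma_{ij}(P_i(x_i,m)),\qquad Y_i(x_i,m):=f_i(P_i(x_i,m)).\tag{8}$$
Here $f_i$ is applied to the input part of $P_i$.

**Proposition 9.** *Let $m^*_{ij}(x):=\sigma_{ij}(x,\lambda^0)$. Then the following hold.*

1. *For $x$ near $x^0$, we have $\Theta(x,m^*)=m^*$ and $Y_i(x_i,m^*)=f_i(x)$ for all $i$.*
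2. *At $(x^0,m^0)$, the derivative of $\Theta_{ij}$ in a message $m_{kl}$ vanishes unless $S_{kl}\subsetneq S_{ij}$. In particular, $D_m\Theta(x^0,m^0)$ is nilpotent.*

*Proof.* Let $u=(x,\lambda^0)$. Apply to $u$, one after another, the replacements $R_{ki}$ for the neighbors $k$ of $i$. The sets $S_{ki}$ are pairwise disjoint, so by Proposition 8 no replacement changes the surrogate inserted by a later one. The result is therefore $P_i(x_i,m^*)$.

Each of these replacements preserves $\partial F/\partial\lambda_i=f_i$. Each also preserves $\sigma_{ij}$, by Proposition 8, because $S_{ki}\subset S_{ij}$ for $k\ne j$ and $S_{ji}=\overline{S_{ij}}$. This proves the first statement.

The map $\Theta_{ij}$ involves only the messages $m_{ki}$, and $S_{ki}\subsetneq S_{ij}$ for $k\ne j$. If $x=x^0$ and every message other than $m_{ji}$ is at its base value, then $\Theta_{ij}=m^0_{ij}$ by (6). So the derivative in $m_{ji}$ vanishes at $(x^0,m^0)$. ∎

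### D. On Scalar Consensus Objectives

In this sub-section $F=\Lambda\varphi$, and we take $\lambda^0$ with $\Lambda^0\ne0$. We show that, to first order, only one linear functional of each message affects the estimates. The other coordinates will then need only half as many digits.

Let $\chi_S=1$ if $\partial_S\varphi(x^0)\ne0$, and $\chi_S=0$ otherwise. In the second case $\partial_S\varphi$ vanishes near $x^0$, by regularity. The rows of $H_S$ indexed by multipliers all equal $(\partial_{\bar S}\varphi^\top,0)$. We may therefore choose the slices so that exactly $\chi_{\bar S}$ of the free coordinates of $Z_S$ are multipliers.

Let $a_S(x)$ be the input part of $\sigma_S(x,\lambda^0)$. Equation (5) reads
$$\varphi(a_S(x),x_{\bar S})=\varphi(x),\qquad \mu_S(x)\,\partial_{\bar S}\varphi(a_S(x),x_{\bar S})=\partial_{\bar S}\varphi(x),\tag{9}$$
where $\mu_S(x)$ is the factor by which $R_S$ changes $\Lambda$ at $(x,\lambda^0)$. It is smooth, and $\mu_S(x^0)=1$.

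For any $\lambda$ near $\lambda^0$, the same $a_S(x)$ solves (5). Indeed, if $\chi_{\bar S}=1$, we adjust the free multiplier so that the multipliers sum to $\mu_S(x)\Lambda$. If $\chi_{\bar S}=0$, equation (5) does not involve the multipliers. By uniqueness, the input part of $\sigma_S$ does not depend on $\lambda$.

We may thus delete the multipliers from the messages and from $P_i$, and Proposition 9 remains true. *We do so whenever the objective is a scalar consensus objective.* The message $m_{ij}$ then has
$$k_{ij}=r_{ij}-\chi_{ji}\tag{10}$$
free coordinates.

The pair $(m_{ij},m_{ji})$ is a point of $X$. Let $\ell_{ij}(m)$ be the derivative of $\varphi(m_{ij},m_{ji})$ in the free coordinates of $m_{ij}$. This linear functional depends only on the two messages of the link, so both of its ends can compute it. It vanishes identically if $\chi_{ij}=0$. If $\chi_{ij}=1$, it is nonzero near $m^0$, as one sees by differentiating the first identity of (9) in $x_S$. We write $\ell^*_{ij}:=\ell_{ij}(m^*(x))$.

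**Proposition 10.** *There are smooth functions $\mu^*_{ik}(x)$, equal to $1$ at $x^0$, such that with $\xi:=m-m^*(x)$,*
$$Y_i(x_i,m)-\varphi(x)=\sum_{k\sim i}\mu^*_{ik}\,\ell^*_{ki}\xi_{ki}+O(|\xi|^2),\tag{11}$$
$$\ell^*_{ij}\big(\Theta_{ij}(x,m)-m^*_{ij}\big)=\sum_{k\sim i,\ k\ne j}\mu^*_{ik}\,\ell^*_{ki}\xi_{ki}+(\mu^*_{ij}-1)\,\ell^*_{ji}\xi_{ji}+O(|\xi|^2),\tag{12}$$
*uniformly for $(x,m)$ near $(x^0,m^0)$.*

*Proof.* Let $z:=P_i(x_i,m^*)$. By Proposition 9, $\varphi(z)=\varphi(x)$ and $a_{ik}(z)=m^*_{ik}$. Also, the part of $z$ in $S_{ki}$ is $m^*_{ki}$. Apply the second identity of (9) at $z$, with $S=S_{ik}$. It shows that the derivative of $Y_i$ in $m_{ki}$, at $m=m^*$, is $\mu^*_{ik}\ell^*_{ki}$, where $\mu^*_{ik}:=\mu_{ik}(z)$. Taylor's formula gives (11).

The first identity of (9), applied at $P_i(x_i,m)$ with $S=S_{ij}$, gives
$$\varphi\big(\Theta_{ij}(x,m),m_{ji}\big)=Y_i(x_i,m).$$
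Expanded at $m=m^*$, the left side is
$$\varphi(x)+\ell^*_{ij}(\Theta_{ij}-m^*_{ij})+\ell^*_{ji}\xi_{ji}+O(|\xi|^2).$$
Comparison with (11) gives (12). ∎

## IV. Decentralized Implementation of Smooth Objective Maps

We first implement the messages as real-valued signals in continuous time, and then over links of finite rate.

### A. Real-Valued Signals

**Algorithm A1: Evaluating $f$ on a tree near a regular input.**

*Initialization.* Each agent $i$ chooses its outgoing messages $m_{ij}(0)$ near $m_{ij}^0$.

*Evolution.* Agent $i$ runs $\dot m_{ij}=-m_{ij}+\Theta_{ij}(x,m)$ and outputs $y_i=Y_i(x_i,m)$.

By Proposition 9, all eigenvalues of the Jacobian at $(x^0,m^0)$ equal $-1$. So for $x$ near $x^0$, the equilibrium $m^*(x)$ is locally exponentially stable, and its outputs are the $f_i(x)$. At most $2r_e$ real signals cross link $e$. The following version of the message space bound ([12], [13]) shows that this number is optimal up to a factor of two.

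**Proposition 11.** *Consider a smooth system in which agent $i$ has a finite-dimensional state $z_i$ and sends signals that are functions of $(x_i,z_i)$. Let $\dot z_i$ and $y_i$ be functions of $x_i$, $z_i$ and the signals that agent $i$ receives. Suppose that there is an equilibrium with nonsingular Jacobian at $x^0$, and that its continuation $z(x)$ has outputs $f_i(x)$ for all $x$ near $x^0$. Then at least $r_S(x^0)$ real signals cross each cut $S$.*

*Proof.* Work in product neighborhoods in which the equilibrium is unique. Let $s(x)\in\mathbb R^k$ be the equilibrium signals crossing the cut. If $s(x)=s(x')$, then $(z_S(x),z_{\bar S}(x'))$ is the equilibrium for the input $(x_S,x'_{\bar S})$, and it has the same signals. Hence each level set of $s$ is a rectangle. Over that rectangle, $F$ is the sum of a function of $u_S$ and a function of $u_{\bar S}$.

At a dense set of inputs, $s$ has locally constant rank, so the level set is a manifold of codimension at most $k$. Project its tangent space to the two sides of the cut, and add all the multiplier directions. This gives two subspaces whose codimensions sum to at most $k$, and $H_S$ vanishes on their product. Thus $r_S\le k$ on a dense set, and at $x^0$ by semicontinuity. ∎

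### B. Links of Finite Rate

Fix an integer $L\ge1$ and put $\theta:=2^{-L}$. For $K\ge1$, let $K_{ij}:=K^{|S_{ij}|}$ and
$$\|\xi\|:=\max_{i\sim j}\frac{|\xi_{ij}|}{K_{ij}},\qquad\langle\xi\rangle:=\max_{i\sim j}\frac{|\ell^*_{ij}\xi_{ij}|}{K_{ij}}.$$
Statements about the seminorm $\langle\cdot\rangle$ concern scalar consensus objectives only.

By Proposition 9, the operator norm of $D_m\Theta(x^0,m^0)$ for $\|\cdot\|$ is $O(1/K)$. Near $x^0$, the first sum in (12), divided by $K_{ij}$, is at most $(2n/K)\langle\xi\rangle$ in absolute value. The next term contributes at most $|\mu^*_{ij}-1|K^n\langle\xi\rangle$. We first choose $K$ large and then a small neighborhood of $(x^0,m^0)$. In it, with $\xi=m-m^*(x)$,
$$\|\Theta(x,m)-m^*\|\le\tfrac12\theta\|\xi\|,\qquad\langle\Theta(x,m)-m^*\rangle\le\tfrac14\theta^2\langle\xi\rangle+C\|\xi\|^2.\tag{13}$$

For a small $v_0>0$, define the two scales
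$$v_s:=v_0\theta^s,\qquad h_s:=v_0^{3/2}\theta^{2s}.$$
They satisfy
$$v_s^2=\sqrt{v_0}\,h_s,\qquad h_s\le\sqrt{v_0}\,v_s.\tag{14}$$

**Algorithm A2: Evaluating $f$ on a tree with finitely many bits per step.** Both ends of a link store both of its messages.

*Initialization.* Set $m[0]=m^0$.

*Iterative step.* Agent $i$ outputs $Y_i(x_i,m[s])$. For each neighbor $j$, it computes
$$\Delta_{ij}:=\Theta_{ij}(x,m[s])-m_{ij}[s]$$
and sends an approximation $\hat\Delta_{ij}$. Both ends then set $m_{ij}[s+1]:=m_{ij}[s]+\hat\Delta_{ij}$. There are two encoding rules.

a) By default, $\hat\Delta_{ij}$ is a point nearest to $\Delta_{ij}$ in a $\frac14\theta v_sK_{ij}$-net of the ball of radius $2v_sK_{ij}$ about the origin.

b) If the objective is a scalar consensus objective and $\chi_{ij}=1$, let $\ell:=\ell_{ij}(m[s])$. The orthogonal projection of $\Delta_{ij}$ on $\ker\ell$ is encoded by rule a), applied inside $\ker\ell$. The number $\ell\Delta_{ij}$ is encoded to within $\frac14\theta^2h_sK_{ij}$ in the interval $[-2h_sK_{ij},2h_sK_{ij}]$. Then $\hat\Delta_{ij}$ is the vector with the encoded projection and the encoded value of $\ell$.

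**Proposition 12.** *For sufficiently small $v_0$, there is a neighborhood of $x^0$ on which Algorithm A2 has the following properties.*

1. *Each step sends at most $2r_e(L+5)$ bits across link $e$.*
2. *After $s$ steps, all errors are at most $C2^{-Ls}$. For a scalar consensus objective, they are at most $C2^{-2Ls}$.*

*Proof.* In dimension $k$, the net of rule a) can be chosen with at most $(1+16/\theta)^k$ points, so $k(L+5)$ bits suffice. This proves the first statement for a general objective. Under rule b), the number $\ell\Delta_{ij}$ takes $2L+3$ bits. So in the scalar case agent $i$ sends at most $(k_{ij}+\chi_{ij})(L+5)$ bits to $j$. By (10), the two directions add up to at most $2r_e(L+5)$.

For the second statement, let $\xi[s]:=m[s]-m^*(x)$. We prove by induction that
$$\|\xi[s]\|\le v_s,\qquad\langle\xi[s]\rangle\le h_s.\tag{15}$$
The constants below may depend on $L$ and $K$, but not on $s$ or $v_0$. Once $v_0$ is fixed, (15) holds at $s=0$ for all $x$ close enough to $x^0$, because $m^*(x^0)=m^0$. For small $v_0$, (15) keeps $m[s]$ in the neighborhood where (13) holds.

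Assume (15) at step $s$. Then $\|\Delta\|\le2v_s$ by (13), so rule a) is applied within its range. Under rule b) we have $|\ell-\ell^*_{ij}|\le Cv_s$. For small $v_0$, (13) and (14) give
$$\frac{|\ell\Delta_{ij}|}{K_{ij}}\le\langle\Delta\rangle+Cv_s^2\le\Big(1+\frac{\theta^2}4\Big)h_s+Cv_s^2\le2h_s.$$
So rule b) is also applied within its range.

Put $q:=\hat\Delta-\Delta$. Since $|\ell|$ is bounded below under rule b),
$$\|q\|\le\tfrac14\theta v_s+Ch_s\le\tfrac12\theta v_s,\qquad\langle q\rangle\le\tfrac14\theta^2h_s+Cv_s^2.$$
Now $\xi[s+1]=\Theta(x,m[s])-m^*+q$. Using (13) and (14) once more, we obtain for small $v_0$
$$\|\xi[s+1]\|\le\theta v_s=v_{s+1},\qquad\langle\xi[s+1]\rangle\le\tfrac12\theta^2h_s+Cv_s^2\le h_{s+1}.$$
This proves (15).

By Proposition 9 and the smoothness of $Y_i$, the errors are $O(v_s)$. In the scalar case, (11) shows that they are $O(h_s+v_s^2)=O(\theta^{2s})$. ∎

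### C. Proofs of Theorems 2 and 3 and Corollary 4

*Proof of Theorem 2.* Choose $L$ with $L/(L+5)\ge1-\eta$. Proposition 12 provides an instance of Algorithm A2 on a neighborhood of each regular input. We shrink these neighborhoods so that the cut ranks are constant on each.

If all the $r_e$ vanish, the messages are constant and the estimates are exact. Otherwise, one step fits into a time interval of length
$$D=2(L+5)\max_e\frac{r_e}{b_e},$$
on a schedule fixed in advance. The rate is then at least $L/D$ in general, and at least $2L/D$ for a scalar consensus objective. These are the required bounds.

It remains to let the agents find a suitable instance. Call a half-open dyadic cube *good* if it lies in the neighborhood of some instance, and assign one such instance to each good cube in advance. The agents proceed in stages $k=1,2,\dots$. At stage $k$, agent $i$ reports which dyadic cube of side $2^{-k}$ in $[-2^k,2^k)^{d_i}$ contains $x_i$, or that none does. All reports are relayed over the whole tree on a fixed schedule.

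If the reports determine a good cube, the agents switch to its instance. If they determine a cube that is not good, each agent $i$ outputs $f_i$ at a fixed point of $X$ in that cube. Unless the agents have switched, the next stage begins. Every report crosses every link, so the history of each link determines its schedule, as Definition 1 requires.

At a regular input the switch occurs after a finite time, which does not affect $\rho$. If no switch ever occurs, the estimates converge by continuity. The sharpness of the factor $1/2$ is proved in the Appendix. ∎

*Proof of Corollary 4.* Use the protocol just constructed. By compactness, on $Q$ the switch occurs after a bounded number of bits, and only finitely many instances are used. By Proposition 12, $r\frac{L+5}{L}\log_2(1/\varepsilon)+O_L(1)$ bits suffice, and $L$ is arbitrary.

Conversely, suppose that $r\ge1$ and that $t$ bits suffice. Apply Proposition 5 to a box $N\subset Q$, with $M=2^t$. This gives $|N|\le C(2^t\varepsilon^r)^{1/(2r)}$, so $t\ge r\log_2(1/\varepsilon)-O(1)$. ∎

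For Theorem 3 we use the following result of Fakcharoenphol, Rao and Talwar [21], with the Steiner vertices removed by Gupta's theorem [22]. For every metric $d$ on $V$ and all weights $b_{ij}\ge0$, there is a tree $T$ with vertex set $V$ such that
$$\sum_{ij}b_{ij}\,d_T(i,j)\le C\log n\sum_{ij}b_{ij}\,d(i,j).\tag{16}$$
Here $C$ is absolute, and $d_T$ is the path metric of $T$ when each of its links $kl$ has length $d(k,l)$.

*Proof of Theorem 3.* If $\rho\ge1$ near the regular input $x$, then Theorem 1 gives $b(S)\ge r_S(x)$ for every cut. Hence $\mathcal L\le\mathcal C$.

For the other inequality, let $b$ solve the linear program, and let $d$ be the shortest-path metric defined by the prices. Choose $T$ as in (16), and run Algorithm A2 on $T$ with base point $x$. For each link $e$ of $T$, reserve $3r_e$ bits per unit time on every link of a shortest path of $G$ between the ends of $e$.

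The messages of $e$ are cut into packets of $3r_e$ bits, each of which advances one hop per unit time. The two directions are served in turn. By Proposition 12, a step takes time at most $\frac23(L+5)+2n+2$, which is at most $L$ if $L\ge6n+16$. Thus $\rho\ge1$ near $x$.

Let $S_e$ be one side of $e$ in $T$. The price of the reserved rates is
$$3\sum_{e\in T}d(e)\,r_e\le3\sum_{e\in T}d(e)\,b(S_e)=3\sum_{ij\in E}b_{ij}\,d_T(i,j)\le C\log n\sum_{ij\in E}b_{ij}c_{ij}.$$
The last sum equals $\mathcal L(x)$. ∎

## V. Conclusions

We have related the communication needed for a smooth objective map to its cut ranks. At regular inputs, these ranks give the optimal rate of scalar consensus on a tree. They give the optimal rate for any objective map on a tree up to a sharp factor of two, and the least total communication on any connected graph up to a factor $O(\log n)$. The protocols rest on surrogate inputs, whose consistency follows from the identity (7).

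Several questions remain open. At non-regular inputs our protocol converges, but we have no bound on its rate. Its initial phase may also be long near such inputs. In particular, we do not know whether Corollary 4 holds for analytic objectives on boxes that contain non-regular points, with $r$ the generic rank. On graphs with cycles, Theorem 3 controls the total communication and leaves the feasible rates of individual links undetermined. Directed links, as in [1], time-varying graphs, and limits on the agents' computation are further directions.

## Appendix

We show here that the factor $1/2$ in Theorem 2 cannot be increased.

Derksen and Makam [23] proved that the non-commutative rank of a space of matrices can be arbitrarily close to twice its ordinary rank. In matrix terms, for every $\delta\in(0,1)$ there are real matrices $M_1,\dots,M_p$ of a common size and real $q\times q$ matrices $T_1,\dots,T_p$ such that
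$$R:=\operatorname{rank}\sum_kT_k\otimes M_k\ge(2-\delta)\,q\,r_0,$$
where $r_0\ge1$ is the largest rank of a linear combination of the $M_k$.

Take two agents joined by a link of rate $b$. For an integer $J\ge1$, let the consensus objective have the components
$$\varphi^k(x_1,x_2):=x_1^\top(I_J\otimes M_k)\,x_2,\qquad k=1,\dots,p.$$
Its cut rank satisfies $r\le Jr_0+2p$ everywhere.

Fix any protocol and a sufficiently small box of inputs. Let $A\times B$ be a transcript rectangle in this box, with measure $\nu>0$. Let $\gamma$ be the fraction of it on which the error of agent 1 is at most $\varepsilon$. By two applications of Jensen's inequality, at least a fraction $\gamma^{q^2}$ of the points
$$(\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q)\in A^q\times B^q$$
have error at most $\varepsilon$ at all $q^2$ pairs $(\alpha_i,\beta_j)$.

On $A\times B$ the estimate of agent 1 depends only on $x_1$. Hence, at those points,
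$$\Psi:=\sum_{k,i,j}(T_k)_{ij}\,\varphi^k(\alpha_i,\beta_j)$$
is within $C\varepsilon$ of a function of $(\alpha_1,\dots,\alpha_q)$ alone. The mixed Hessian of $\Psi$ is $\sum_kT_k\otimes I_J\otimes M_k$, which has rank $JR$. Lemma 6 gives $\gamma^{q^2}\le C(\varepsilon^{JR}/\nu^q)^{1/(2JR)}$, that is,
$$\gamma\le C\big(\varepsilon^{JR/q}/\nu\big)^{\kappa},\qquad\kappa=\frac1{2JRq}.$$

This is (4) with $JR/q$ in place of $r$ and another exponent $\kappa\in(0,1)$. The summation over rectangles and the Borel–Cantelli argument apply unchanged. Therefore, for almost every input,
$$\rho\le\frac{bq}{JR}\le\frac{Jr_0+2p}{(2-\delta)Jr_0}\cdot\frac br.$$
Choosing $\delta$ small and then $J$ large makes the coefficient of $b/r$ arbitrarily close to $1/2$. Since the objective is polynomial, almost every input is regular, and the claim follows. ∎
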